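# Transformers Learn Multi-step Gradient Descent from Unaligned Initialization and Õ(d) Chains of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer linear transformer trained with Chain of Thought (CoT) supervision can learn to run multi-step gradient descent on a $d$-dimensional regression problem given in context. Huang, Wang and Lee proved this for population gradient flow, assuming $\Theta(d\log^5 d)$ in-context examples and initial value and key-query blocks that are symmetric, definite and simultaneously diagonalizable. They left the sample complexity open. We prove convergence with $O(d)$ in-context examples, in the same training time and with no symmetry or alignment between the two blocks. The initial value block may be any bounded matrix. The initial key-query block may be any matrix within operator distance $r<1/(1-\eta)$ of the identity, where $\eta$ is the teacher's step size, and this radius is sharp. The guarantee extends to mini-batch stochastic gradient descent, which reaches loss $\epsilon$ from $d\,\mathrm{polylog}(d/\epsilon)$ prompts. This count is optimal for gradient methods up to the logarithmic factor.

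## 1 Introduction

Chain of Thought lets a shallow transformer carry out a long computation, one generated token at a time. In-context weight prediction is a simple setting in which to ask whether training finds such a computation. The model reads $n$ examples of a linear regression problem in $\mathbb R^d$, and it is supervised on $k$ iterates of gradient descent (GD) followed by the true weight vector. Huang, Wang and Lee [1] introduced this setting and showed that gradient flow on the CoT loss learns multi-step GD.

Their theorem has three substantial restrictions. First, the two trained blocks must start with a common orthonormal eigenbasis. This reduces training to scalar equations, and it excludes independent random initialization. Second, the context must have length $\Theta(d\log^5d)$, so that the scalar equations nearly decouple. Third, the gradient must be exact. The first and third restrictions are linked, because a single stochastic step destroys the common eigenbasis. A sample complexity guarantee is the first open problem listed in [1].

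We remove all three restrictions, for the same architecture and loss. Our contributions are as follows.

- **Convergence in a sharp ball.** With $n=O(d+k)$, gradient flow converges to the global minimizer over the two blocks from every bounded value block and every key-query block in a ball of radius $r<1/(1-\eta)$ around the identity (Theorem 4.1(a)). The statement is false for every radius above $1/(1-\eta)$, and for every $n<d$ (Theorem 3.1).
- **Nearly optimal sample complexity.** From the same initializations, mini-batch stochastic gradient descent (SGD) reaches loss $\epsilon$ using $d\,\mathrm{polylog}(d/\epsilon)$ prompts (Theorem 4.1(b)), although it trains $2d^2$ parameters on a non-convex loss. Gradient methods need $\Omega(d/k)$ prompts (Theorem 3.1).

| | [1, Theorems 4.1 and C.1] | Theorem 4.1 |
|---|---|---|
| Context length | $\Theta(d\log^5d)$ | any $n\ge K_0(d+k)$ |
| Initial value block | symmetric, negative definite | any bounded matrix |
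| Initial key-query block | symmetric, same eigenbasis, spectrum in $[\sigma,\frac12]$ | any matrix in the sharp ball |
| Training data | population | population, or $d\,\mathrm{poly}(k)$ prompts |
| Final loss | $O(d^2(1-\eta)^k\log d)$ | $O(d\rho^{2k})$ for any fixed $\rho>1-\eta$ |
| Flow time for $k=\Theta(\log d)$ | $O(\log d)$ | $O(\log d)$ |

**Outline.** Section 2 sets up the problem. Section 3 gives the lower bounds. Section 4 states the convergence theorem, explains its proof, and derives a guarantee at inference time. Complete proofs are in the appendices.

### 1.1 Related works

**Training dynamics of transformers.** Zhang, Frei and Bartlett [6] analyzed gradient flow for one linear attention layer without CoT, and Gatmiry et al. [7] treated a looped model with the value matrix fixed. Wu et al. [8] bounded the number of pretraining tasks for a one-step predictor that is linear in its parameters.

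**Chain of Thought for weight prediction.** Three later papers are closest to ours.

Cai and Cao [2] add positional encodings and show that a second training stage discovers heavy-ball acceleration. Their first stage learns GD with $n=\Theta(d)$. It uses population gradient flow, chains of length $\Theta((\log d)^{1/4})$, and an initialization under which every $d\times d$ block remains a multiple of the identity.

Takanami and Pehlevan [3], building on [4], study finitely many prompts in a proportional limit with bounded chain length. They freeze the value matrix, which makes the problem convex, and locate the number of prompts at which the empirical minimizer recovers GD. The counting argument in our Theorem 3.1(c) is the one behind their threshold.

Li et al. [5] analyze error amplification and extend [1] to quadratic targets, again by following eigenvalues under gradient flow. None of these results covers non-commuting blocks, or stochastic training of both blocks.

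**Sources of the techniques.** The reduction to two blocks and the division of training into global and local stages come from [1]. One of our Lyapunov matrices combines the balancedness matrix of linear networks [9] with the self-commutator, a standard measure of non-normality (see [11]). The other uses a small cross term to expose hidden dissipation, as in hypocoercivity [10].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. For a random matrix $F$, let $\|F\|_p=(\mathbb E\|F\|^p)^{1/p}$ and $|F|_p=(\mathbb E|F|^p)^{1/p}$. For a pair of matrices, $\|\cdot\|$ is the larger of the two operator norms.

### 2.1 In-Context Weight Prediction

A prompt is generated from independent $w^*,x_1,\dots,x_n\sim\mathcal N(0,I_d)$, with labels $y_j=\langle w^*,x_j\rangle$. Let $S=\frac1n\sum_jx_jx_j^\top$. The teacher runs GD with step size $\eta\in(0,1)$, so $w_0=0$ and $w_{i+1}=w_i-\eta S(w_i-w^*)$. Equivalently,
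$$w_i=P_iw^*,\qquad R_i=(I-\eta S)^i,\qquad P_i=I-R_i .$$
The input $Z_i$ has the columns $(x_j,y_j,0,0)\in\mathbb R^{2d+2}$ for $j\le n$, followed by $(0,0,w_l,1)$ for $0\le l\le i$.

### 2.2 Linear Self-attention Layer

On an input $Z$ with last column $z$, the model outputs
$$f(Z)=z+\tfrac1nVZZ^\top Wz .$$
Partition $V$ and $W$ into blocks of sizes $(d,1,d,1)$. As in [1], the scalar $w_{24}$ is fixed at $-1$. The parameters are in *block form* if all other blocks vanish except $\widetilde V=V_{31}$ and $\widetilde W=W_{13}$. In that case
$$f(Z_i)=\big(0,\,0,\,w_i+\widetilde VS(\widetilde Ww_i-w^*),\,1\big),$$
so $(\widetilde V,\widetilde W)=(-\eta I,I)$ implements the teacher.

### 2.3 Chain-of-Thought Training

The loss of one prompt is
$$\ell=\frac12\sum_{i<k}\big|f(Z_i)-(0,0,w_{i+1},1)\big|^2+\frac12\big|f(Z_k)-(0,0,w^*,1)\big|^2,$$
and the CoT loss is $\mathcal L=\mathbb E\ell$. Gradient flow trains every entry except $w_{24}$. Mini-batch SGD updates $(\widetilde V,\widetilde W)$ by $-\alpha$ times the average gradient of $\ell$ over $m$ fresh prompts.

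For parameters in block form we use the coordinates
$$A=-\widetilde V,\qquad C=I-\widetilde W,\qquad \theta=(A,C),\qquad B=A-\eta I .$$
Put $\Delta_i=\eta SR_i+\mathbf 1_{i=k}R_{k+1}$. Then $\ell=\frac12\sum_{i=0}^k|\mathcal R_iw^*|^2$ and $\mathcal L=\frac12\sum_{i=0}^k|\mathcal R_i|_2^2$, where
$$\mathcal R_i=AS(R_i+CP_i)-\Delta_i=ASCP_i+BSR_i-\mathbf 1_{i=k}R_{k+1}.\tag{1}$$

Fix any $\rho\in(1-\eta,1)$ and set $\epsilon_k=d\rho^{2k}$. We work in the following regime, with $K_0$ a large constant.

**Assumption 2.1 (Context and chain length).** $d\ge2$, $n\ge K_0(d+k)$, and $\epsilon_k\le1/K_0$.

## 3 Limits on Training with Chain of Thought

We begin with three obstructions, concerning the context length, the initialization and the number of prompts.

**Theorem 3.1 (Lower bounds).**

(a) *If $n<d$, then $\mathcal L\ge(d-n)/2$ for all parameters.*

*For (b) and (c), let $\gamma>0$ and let Assumption 2.1 hold with $K_0$ sufficiently large in terms of $\eta,\rho,\gamma$.*

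(b) *Gradient flow has a stationary point in block form with $\widetilde V=0$, $\|\widetilde W-I\|\le\frac1{1-\eta}+\gamma$ and $\mathcal L\ge\eta^2d/2$.*

(c) *Suppose $\|\widetilde W(0)\|\le\frac12$. Consider any method that keeps the block form and changes $\widetilde W$ only by linear combinations of gradients of $\ell$ on at most $d/(2k)$ prompts. Then all of its iterates have $\mathcal L\ge\eta^2d/64$.*

Part (c) allows any step sizes, momentum and number of passes. The proof is in Appendix B. The next section matches (a) up to a constant factor when $k\le d$, matches the radius in (b), and matches (c) up to a power of $k$.

## 4 Gradient Dynamics over Chain of Thought

### 4.1 Main Results

**Assumption 4.1 (Initialization).** The initial parameters are in block form, and for some constants $M$ and $r<\frac1{1-\eta}$,
$$\|\widetilde V(0)\|\le M,\qquad\|\widetilde W(0)-I\|\le r .$$

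The assumption holds at $\widetilde V=\widetilde W=0$. It also holds with probability $1-e^{-\Omega(d)}$ when the two blocks have independent $\mathcal N(0,\sigma_V^2/d)$ and $\mathcal N(0,\sigma_W^2/d)$ entries, for any constants $\sigma_V$ and $\sigma_W<\frac{\eta}{2(1-\eta)}$.

We measure the loss and the distance to the teacher together:
$$\mathrm{Err}=\mathcal L+|\widetilde V+\eta I|^2+k|\widetilde W-I|^2 .$$

**Theorem 4.1 (Global Convergence).** *There are constants $K_0,K_1$, depending only on $\eta,\rho,M,r$, such that the following hold under Assumptions 2.1 and 4.1.*

(a) *Gradient flow stays in block form and satisfies*
$$\mathrm{Err}(t)\le K_1d\rho^{2k}\qquad\text{for all }t\ge K_1k .$$
*Moreover, $\mathcal L$ has a unique minimizer $\theta^\dagger$ among parameters in block form, and $|\theta(t)-\theta^\dagger|\le e^{-(t-K_1k)/K_1}$ for these $t$.*

(b) *Run SGD with step size $\alpha=1/(K_1k^3)$ and batch size $m=\lceil K_1dk^5\rceil$ for $J=\lceil K_1k/\alpha\rceil$ steps. With probability at least $1-e^{-k}$, the last iterate satisfies $\mathrm{Err}\le K_1d\rho^{2k}$.*

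For a target error $\epsilon$, take $k=\Theta(\log(d/\epsilon))$. Then $n=O(d+\log\frac1\epsilon)$ examples per prompt suffice. Gradient flow needs time $O(\log d+\log\frac1\epsilon)$, and SGD needs $O(d\log^9(d/\epsilon))$ prompts.

The main theorem of [1] follows from part (a) with $r=1$ and $\rho=\sqrt{1-\eta}$. Here we read their initial eigenvalues as being of order one, as their analysis does.

### 4.2 Proof Ideas

Shift $C$ by $O(1/k)$ times the identity to obtain a matrix $Q$. Up to controlled errors, the dynamics are
$$\dot A=-(bAQ-gI)Q^\top-\mu A+\nu I,\qquad\dot Q=-A^\top(bAQ-gI),$$
where $b\approx k$, $\mu\ge\frac12$, $g\approx\frac{1-\eta}{2-\eta}$ and $\nu\approx\frac1{2-\eta}$.

When $n=O(d)$, the fluctuations of $S$ contribute terms of size $kd/n$, which are too large to treat as errors. We compute these terms exactly and find that they only add damping. The remaining errors are small without any factor of $k$. This removes the logarithms from the context length.

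Since $A$ and $Q$ have no common eigenbasis, we follow the largest eigenvalues of two symmetric matrices:
$$\Gamma=QQ^\top+AA^\top-A^\top A,\qquad\Phi=QQ^\top-\frac\beta b(A+A^\top),\tag{2}$$
where $\beta=\frac{(1-\eta)^2}{2-\eta}$.

**Stage 1: $\Gamma$ relaxes.** In the derivative of $\Gamma$, all large terms of indefinite sign cancel. After constant time, the largest eigenvalue of $\Gamma$ exceeds our bound on $\|Q\|^2$ by at most a small amount. On a direction $v$ where $QQ^\top$ nearly attains that bound, $|A^\top v|$ therefore cannot be much larger than $|Av|$. This inequality replaces the symmetry assumption of [1].

**Stage 2: $\widetilde W$ approaches $I$ in operator norm.** The norm of $Q$ need not decrease, since $A$ may vanish on its top singular direction. The cross term in $\Phi$ accounts for the drift $\nu I$, which moves $A$ away from that situation. On the top eigenvector of $\Phi$, the derivative is bounded by a scalar quadratic, which is negative as long as $\|Q\|<\nu/g\approx1/(1-\eta)$. We lower the bounds on $\Phi$ and $\Gamma$ together and reach $\|C\|=O(k^{-1/2})$ in time $O(k)$.

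**Stage 3: Linear convergence.** From then on, a weighted Frobenius distance to the teacher contracts at a constant rate, down to $O(\epsilon_k)$.

Stages 1 and 2 tolerate gradient errors of size $O(1/k)$ in *operator* norm, and Stage 3 tolerates errors proportional to the current distance. A batch of $d\,\mathrm{poly}(k)$ prompts meets both requirements, which gives part (b).

### 4.3 Generalization at Inference

At inference the model appends its own outputs and returns the $(k+1)$-st generated vector $\hat w_{k+1}$. Let $\mathcal L^{\rm Eval}_\Sigma=\frac12\mathbb E|\hat w_{k+1}-w^*|^2$ when the test inputs are drawn from $\mathcal N(0,\Sigma)$.

**Corollary 4.1.** *For $K_0$ large enough, the parameters produced by either part of Theorem 4.1 satisfy $\mathcal L^{\rm Eval}_\Sigma=O(d\rho^{2k})$ whenever $\|I-\eta\Sigma\|\le\frac{1-\eta+\rho}2$. This includes $\Sigma=I$.*

Without CoT, the best one-layer model has evaluation loss $\frac{d(d+1)}{2(n+d+1)}$ [1, Theorem 3.1 and the proof of Corollary 3.1]. At $n=\Theta(d)$, SGD on $\widetilde O(d)$ prompts thus learns a separation between $\Omega(d)$ and $1/\mathrm{poly}(d)$.

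## 5 Conclusion

Learning multi-step GD from CoT supervision does not require aligned weights, a superlinear context or exact gradients. We determined the largest operator-norm ball of key-query blocks around the teacher from which training always succeeds, and the sample complexity of gradient methods up to logarithmic factors.

Two questions remain. Does convergence hold for every ratio $n/d>1$ at which the teacher is stable? What happens when all blocks, including $w_{24}$, start at random and are trained?

## A Discussion and limitation

**Architecture and initialization.** We keep the linear attention, isotropic Gaussian training data, block form and fixed $w_{24}$ of [1]. The model of [2] trains $w_{24}$ and further blocks, and our theorem does not cover that model. Sharpness of the radius refers to convergence from *every* point of the ball; many points outside it may also converge.

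**Constants.** We have not optimized $K_0$, $K_1$ or the power of $k$. In their respective settings, [2] gives an explicit ratio $n/d$ and [3] gives an exact sample threshold.

**Stochastic updates.** Our SGD updates the two blocks only. By Lemma C.1, updating every entry except $w_{24}$ produces the same iterates if each prompt is paired with its copy under $w^*\mapsto-w^*$.

## B Proof of Theorem 3.1

### B.1 Conventions for all proofs

The letter $K$ and the notation $O(\cdot)$ denote constants that depend only on $\eta,\rho,M,r$ and may change between occurrences. We use a small parameter $\delta$, on which $K$ does not depend. All statements are for $\delta$ below a threshold depending only on $\eta,\rho,M,r$. By Lemma D.1, taking $K_0$ large in terms of $\delta$ ensures
$$n\ge k,\qquad\max\Big\{\sqrt{d/n},\ 1/k,\ \sqrt{\epsilon_k},\ \|S-I\|_{32(k+1)}\Big\}\le\delta.\tag{3}$$

Sums over $i$ run from $0$ to $k$. Define
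$$H_0=\sum_iR_i^2,\qquad H_1=\sum_iP_iR_i,\qquad H_2=\sum_iP_i^2,$$
$$h_0=\frac1{\eta(2-\eta)},\qquad h_1=(1-\eta)h_0,\qquad h_2=k+1-2h_1-h_0 .$$
Note that $h_0\ge1\ge\eta h_0$. Lemma D.1 also gives
$$\|R_i\|_{32}\le\rho^i\quad(i\le k+1),\qquad\|H_j-h_jI\|_{16}\le K\delta\quad(j=0,1,2).\tag{4}$$
We bound products of these matrices and $S$ by Hölder's inequality without further comment. In particular, $\sum_iR_i\Delta_i=\eta SH_0+R_kR_{k+1}$ and $\sum_iP_i\Delta_i=\eta SH_1+P_kR_{k+1}$ satisfy
$$\Big\|\sum_iR_i\Delta_i-\eta h_0I\Big\|_4+\Big\|\sum_iP_i\Delta_i-\eta h_1I\Big\|_4\le K\delta.\tag{5}$$
By rotation invariance, the expectation of any polynomial in $S$ is a multiple of $I$.

### B.2 The three lower bounds

(a) The input $Z_k$ is a function of the examples $(x_j,y_j)$. Given the examples, the component of $w^*$ orthogonal to $x_1,\dots,x_n$ is a standard Gaussian in dimension $d-n$. The last term of $\ell$ therefore has mean at least $(d-n)/2$.

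(b) At $A=0$ and $C=-\chi I$, equation (1) gives $\nabla_C\mathcal L=0$ and
$$\nabla_A\mathcal L=-\mathbb E\Big[S\sum_iR_i\Delta_i\Big]+\chi\,\mathbb E\Big[S\sum_iP_i\Delta_i\Big].$$
Both expectations are multiples of $I$. By (5), the gradient vanishes for some $\chi=h_0/h_1+O(\delta)=\frac1{1-\eta}+O(\delta)$. The other trained blocks have zero gradient by Lemma C.1. Finally, $\mathcal L\ge\frac12|\mathcal R_0|_2^2=\frac12|\eta S|_2^2\ge\eta^2d/2$.

(c) The gradient of $\ell$ in $C$ has its row space in the span of $w_1,\dots,w_k$. Hence $C$ agrees with $C(0)$ on a subspace $T$ of dimension at least $d/2$. Let $\Pi$ be the orthogonal projector onto $C(0)T$. All singular values of $C(0)$ are at least $\frac12$, so $\operatorname{rank}\Pi\ge d/2$ and $|AC|\ge\frac12|A\Pi|$. Since $A\Pi-B\Pi=\eta\Pi$ and $k\ge4$,
$$k|AC|^2+|B|^2\ge|A\Pi|^2+|B\Pi|^2\ge\tfrac12|\eta\Pi|^2\ge\eta^2d/4 .$$
Lemma D.3 now gives $\mathcal L\ge\eta^2d/32-\epsilon_k/2\ge\eta^2d/64$. ∎

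## C Proof of Theorem 4.1

Enlarging $M$ and $r$ if necessary, assume $M\ge2$ and $r\ge1$. Fix $r<r_1<r_2<\frac1{1-\eta}$.

### C.1 Gradient computation of the full model

The first lemma is the parity argument of [1, Lemma C.2]. We include the proof to show that it does not use symmetry of the blocks.

**Lemma C.1.** *At parameters in block form, the gradient of $\ell$ in $V_{31}$ and $W_{13}$ is even in $w^*$. In every other trained block it is zero or odd in $w^*$. Consequently, gradient flow preserves the block form.*

*Proof.* The error at step $i$ is $e=(0,0,e_i,0)$, with $e_i$ linear in $w^*$. The matrix $Z_iZ_i^\top$ has no entries linking the first two blocks to the last two. With $p_i=\widetilde Ww_i-w^*$, the step-$i$ gradients in $V$ and $W$ are therefore
$$e\,\big(Sp_i,\ w^{*\top}Sp_i,\ 0,\ 0\big)^\top\quad\text{and}\quad\big(S\widetilde V^\top e_i,\ w^{*\top}S\widetilde V^\top e_i,\ 0,\ 0\big)\,(0,0,w_i,1)^\top .$$
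The blocks $V_{31},W_{13},w_{24}$ have degree two in $w^*$. The blocks $V_{32},W_{14},W_{23}$ have degrees three, one and three. All others vanish. ∎

### C.2 Gradient characterization

We treat gradient flow and SGD together. Let
$$\mathcal B=\Big\{\|A\|\le M+2,\ \|C\|\le\tfrac1{1-\eta}\Big\},\qquad D(\theta)=|B|+|C|+\sqrt{\epsilon_k}.$$
Dots denote left derivatives.

**Definition C.1 (Approximate flow).** A continuous, piecewise $C^1$ path $\theta(t)$ that starts as in Assumption 4.1 is an *approximate flow* if $\Xi=(\Xi_A,\Xi_C):=\dot\theta+\nabla\mathcal L(\theta)$ satisfies
$$\|\Xi\|\le\delta/k,\qquad|\Xi|\le\delta D(\theta)/k$$
at every $t>0$ with $\theta([0,t])\subset\mathcal B$.

**Lemma C.2.** *There are time-independent scalars $b=k+O(1)$, $\kappa=O(1/k)$ and $g=\eta h_1+O(\delta)$ with the following property. Put*
$$Q=C+\kappa I,\qquad U=bAQ-gI,\qquad s=\|Q\|^2+1/b .$$
*As long as an approximate flow has stayed in $\mathcal B$,*
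$$\dot A=-UQ^\top-\mu A+\nu I+F,\qquad\dot Q=-A^\top U+G,\tag{6}$$
*where the scalars $\mu,\nu$ and the matrices $F,G$ satisfy, for every unit vector $v$,*
$$\nu=\eta h_0+O(\delta),\quad\tfrac12\le\mu\le K(1+\delta bs),\quad\|F\|\le K\delta s,\quad v^\top GQ^\top v\le K\delta\big(s|Av|+\tfrac1b\big).\tag{7}$$

*Proof.* Apply Lemma D.2 to $H_1S$ and to $\sum_iP_i\Delta_i$, and call the resulting coefficients $(c_1,c_2)$ and $(g,g_2)$. Then
$$c_1=h_1+O(\delta),\qquad g=\eta h_1+O(\delta),\qquad|c_2|+|g_2|\le K\delta/\sqrt{nd}.$$
Write $\mathbb E[SH_0S]=\mu_0I$ and $\mathbb E[S\sum_iR_i\Delta_i]=\nu_0I$, so that $\mu_0=h_0+O(\delta)$ and $\nu_0=\eta h_0+O(\delta)$. Let $H=H_2-h_2I$ and $b=(1+\frac1n)h_2$.

Expanding (1) and using the Wishart identity of Lemma D.1 gives the exact formula
$$\begin{aligned}\mathcal L={}&\frac b2|AC|^2+\frac{h_2}{2n}|A|^2|C|^2+\frac12\mathbb E\operatorname{tr}(ASCHC^\top SA^\top)\\&+(c_1+c_2)\operatorname{tr}(A^\top AC)+\Big(c_2\operatorname{tr}C+\frac{\mu_0}2\Big)|A|^2\\&-\nu_0\operatorname{tr}A-g\operatorname{tr}(AC)-g_2\big(\operatorname{tr}(AC^\top)+\operatorname{tr}A\operatorname{tr}C\big)+\text{const}.\end{aligned}$$
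Set $\kappa=(c_1+c_2)/b$ and $a=|A|/\sqrt n$. Differentiation yields (6) with
$$\begin{aligned}\mu&=\tfrac{h_2}n|C|^2+\mu_0-b\kappa^2+2c_2\operatorname{tr}C,\qquad\nu=\nu_0-g\kappa+g_2\operatorname{tr}C,\\F&=-A\,\mathbb E[SCHC^\top S]+g_2C+\Xi_A,\\G&=-h_2a^2Q+G'+\Xi_C,\\G'&=-\mathbb E[SA^\top ASCH]+h_2\kappa a^2I-c_2|A|^2I+g_2\big(A+(\operatorname{tr}A)I\big).\end{aligned}$$

On $\mathcal B$ we have $|\operatorname{tr}C|\le Kd$ and $|C|^2/d\le\|C\|^2\le Ks$. These give the bounds on $\mu$ and $\nu$. They also give
$$\|F\|\le K\delta\big(\|C\|^2+\|C\|/\sqrt n+1/k\big)\le K\delta s,$$
because $n\ge k$.

To bound $G$, note that $a\le K\delta$ and $|\operatorname{tr}A|\le\sqrt d\,|A|$. Each of the last three terms of $G'$ thus has operator norm at most $K\delta a$. For the first term, use Cauchy–Schwarz and $\mathbb E|ASv|^2=(1+\frac1n)|Av|^2+a^2$. Altogether,
$$|G'^\top v|\le K\delta\big(\|C\||Av|+a\big).$$
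With $q=|Q^\top v|$, it follows that
$$v^\top GQ^\top v\le-h_2a^2q^2+K\delta aq+K\delta q\|C\||Av|+K\delta/k .$$
The first two terms sum to at most $K\delta^2/h_2$, and $q\|C\|\le Ks$. ∎

### C.3 Proof of the main theorem

We use the five lemmas of Section C.4, and fix $\delta$ small enough for all of them.

By Lemmas C.3 and C.4, every approximate flow stays in $\mathcal B$ and has $\|C\|^2\le K/k$ after time $O(k)$. By Lemma C.5, it has $\mathrm{Err}\le K\epsilon_k$ for all $t\ge Kk$.

For (a), Lemma C.1 shows that gradient flow is an approximate flow with $\Xi=0$. In particular it is bounded and exists for all time, and the bound on $\mathrm{Err}$ follows. Since $K\epsilon_k\le K\delta^2$, the flow lies in the set $\mathcal O$ of Lemma C.6 for all $t\ge Kk$. Strong convexity there gives $\frac d{dt}|\theta-\theta^\dagger|^2\le-|\theta-\theta^\dagger|^2/K$. As $\mathcal O$ has diameter at most one, this proves (a) for all large $K_1$.

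For (b), choose $K_1$ and then $K_0$ as in Lemma C.7. With probability at least $1-e^{-k}$, the interpolated iterates form an approximate flow up to time $J\alpha\ge K_1k$, and the same bound on $\mathrm{Err}$ applies. ∎

### C.4 Technical lemmas

We use the following *contact argument* repeatedly. Let $N(t)$ be symmetric and $\phi(t)$ scalar, both continuous and piecewise $C^1$, with $N\prec\phi I$ initially. At the first time this inequality fails, $N$ has a unit eigenvector $v$ with eigenvalue $\phi$, and $v^\top\dot Nv\ge\dot\phi$. Indeed, for this fixed $v$, the function $v^\top Nv-\phi$ is negative before that time and zero at it.

Let $\Gamma$ and $\Phi$ be as in (2), and note that $\beta=(1-\eta)\eta h_1$.

**Lemma C.3 (Stage 1).** *As long as an approximate flow has stayed in $\mathcal B$, we have $\|A\|<M+1$ and, for every unit vector $v$,*
$$v^\top\dot\Gamma v\le-2\mu\,v^\top(\Gamma-QQ^\top)v+K(\delta s+1/b).\tag{8}$$
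*For each $\zeta\in(0,1)$ there is $t_0=O(\log(2/\zeta))$ such that, if $\delta$ is small in terms of $\zeta$, then $\|Q\|<r_2$ on $[0,t_0]$ and*
$$\Phi(t_0)\prec r_2^2I,\qquad\Gamma(t_0)\prec(1+\zeta)r_2^2I .$$

*Proof.* By (6),
$$\begin{aligned}\tfrac12\tfrac d{dt}|A^\top v|^2&=-v^\top UQ^\top A^\top v-\mu|A^\top v|^2+\nu\,v^\top Av+v^\top FA^\top v,\\\tfrac12\tfrac d{dt}|Av|^2&=-v^\top A^\top UQ^\top v-\mu|Av|^2+\nu\,v^\top Av+v^\top A^\top Fv,\\\tfrac12\tfrac d{dt}|Q^\top v|^2&=-v^\top A^\top UQ^\top v+v^\top GQ^\top v .\end{aligned}$$
In addition,
$$-v^\top UQ^\top A^\top v=-b|Q^\top A^\top v|^2+g\langle v,Q^\top A^\top v\rangle\le\frac{g^2}{4b}.$$
Adding the first and third identities and subtracting the second proves (8).

If $|A^\top v|=M+1\ge3$, the right side of the first identity is at most $-\frac12(M+1)^2+(M+1)+K\delta<0$. The contact argument gives $\|A\|<M+1$.

If $QQ^\top v=\lambda v$ with $\lambda\ge1$, the right side of the third identity is at most
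$$-b|Av|^2+K|Av|+K/b\le K/b .$$
Since $\|Q(0)\|<r_1$, the contact argument gives $\|Q(t)\|^2<r_1^2+Kt/b$.

Choose a constant $K'\ge1$ with $\Gamma(0)\prec K'I$, and let $t_0=2\log(2K'/\zeta)$. We have $\|\Phi-QQ^\top\|\le K/b$ and $1/b\le K\delta$, so the claims about $Q$ and $\Phi$ hold for small $\delta$.

Finally, compare $\Gamma$ on $[0,t_0]$ with $\phi(t)=(1+\zeta/2)r_2^2+K'e^{-t/2}$. At a contact, (8) would give
$$v^\top\dot\Gamma v\le-\zeta/2-K'e^{-t/2}+K\delta<\dot\phi .$$
So there is no contact, and $\phi(t_0)\le(1+\zeta)r_2^2$. ∎

**Lemma C.4 (Stage 2).** *An approximate flow never leaves $\mathcal B$. There is $t_1=O(k)$ such that $\|C(t)\|^2\le K/k$ for all $t\ge t_1$.*

*Proof.* We have $\beta\eta h_0=(\eta h_1)^2$. Because $r_2<\frac1{1-\eta}$, we also have $\beta r_2<\eta h_1$. The quadratic
$$p(x)=-x^2+(\beta r_2+\eta h_1)x-\beta\eta h_0$$
therefore has negative discriminant. Hence there is a constant $c>0$ with $p(x)\le-2c(1+x^2)$ for all $x$.

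Let $\zeta$ be a small constant. Until the last paragraph of this proof, $K$ does not depend on $\zeta$. Take $\delta\le\zeta^2$, small enough for Lemma C.3 and for $\zeta^2b\ge1$. Define
$$\lambda(t)=\max\Big\{r_2^2-\frac{c(t-t_0)}b,\ \frac1{\zeta^2b}\Big\}.$$
We claim that for $t\ge t_0$, as long as the flow has stayed in $\mathcal B$,
$$\Phi\prec\lambda I\qquad\text{and}\qquad\Gamma\prec(1+\zeta)\lambda I.\tag{9}$$

This holds at $t_0$. Suppose it fails, and consider the first such time. Both inequalities then hold non-strictly. Since $1/b\le\zeta^2\lambda$,
$$\|\Phi-QQ^\top\|\le K\zeta^2\lambda,\qquad\|Q\|^2\le(1+K\zeta^2)\lambda,\qquad s\le K\lambda.\tag{10}$$

*Case 1: $\Gamma v=(1+\zeta)\lambda v$ for a unit vector $v$.* For small $\zeta$, (8) and (10) give
$$v^\top\dot\Gamma v\le-\zeta\lambda+K\zeta^2\lambda\le-\frac{\zeta\lambda}2\le-\frac1{2\zeta b}<-\frac{2c}b\le(1+\zeta)\dot\lambda .$$
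This contradicts the contact argument.

*Case 2: $\Phi v=\lambda v$ for a unit vector $v$.* Put $z=bAv$ and $x=\sqrt\lambda\,|z-\beta v|$, so that $\sqrt\lambda\,|z|\le K(1+x)$. By (6),
$$\frac b2v^\top\dot\Phi v=-\langle z-\beta v,UQ^\top v\rangle-\beta\nu+\Big[\frac{\beta\mu}b\langle v,z\rangle+b\,v^\top GQ^\top v-\beta v^\top Fv\Big].\tag{11}$$
By (7) and (10), the bracket is at most $K\zeta^2(1+\lambda|z|)\le K\zeta^2(1+x)$.

The eigenvector equation reads $QQ^\top v=\lambda v+\frac\beta b(A+A^\top)v$. Therefore
$$UQ^\top v=\lambda(z-\beta v)+\lambda\beta v-gQ^\top v+\omega,\qquad\omega=\beta A(A+A^\top)v .$$
To bound $\omega$, first note that $|Av|=|z|/b\le K\zeta^2\sqrt\lambda\,(1+x)$. Next, (10) gives $|Q^\top v|^2=(1+O(\zeta^2))\lambda$, so the bound on $\Gamma$ yields
$$|A^\top v|^2=v^\top\Gamma v-|Q^\top v|^2+|Av|^2\le K\zeta\lambda+|Av|^2 .$$
Thus $|\omega|\le K\sqrt{\zeta\lambda}\,(1+x)$. Substituting into (11) and using $\sqrt\lambda\le r_2$, we obtain
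$$\begin{aligned}\frac b2v^\top\dot\Phi v&\le-x^2+x\Big(\beta\sqrt\lambda+\frac{g|Q^\top v|+|\omega|}{\sqrt\lambda}\Big)-\beta\nu+K\zeta^2(1+x)\\&\le p(x)+K\sqrt\zeta\,(1+x^2).\end{aligned}$$
For small $\zeta$ this is at most $-c$. Then $v^\top\dot\Phi v\le-2c/b<\dot\lambda$, which is again a contradiction. This proves (9).

Now fix $\zeta$. By Lemma C.3 and (9), up to any exit time from $\mathcal B$ we have $\|A\|<M+1$ and $\|C\|\le r_2+K/k<\frac1{1-\eta}$. So the flow does not exit. For $t\ge t_1:=t_0+r_2^2b/c$ we have $\lambda=1/(\zeta^2b)$, and hence $\|C\|^2\le K/k$. ∎

**Lemma C.5 (Stage 3).** *An approximate flow satisfies $\mathrm{Err}(t)\le K\epsilon_k$ for all $t\ge Kk$.*

*Proof.* Let $t\ge t_1$, so that $\|C\|\le K/\sqrt k\le1$. Write $\sigma=\sqrt{\epsilon_k}$ and $\Psi=ASC$, and define
$$Y=\sum_i\mathcal R_iP_i=\Psi H_2+BSH_1-R_{k+1}P_k,\qquad Y'=\sum_i\mathcal R_iR_i=\Psi H_1+BSH_0-R_{k+1}R_k .$$
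Put $u=|Y|_2$ and $N=u+|B|$. By (4) and the bound $|\Psi|_4\le3|\Psi|_2$ of Lemma D.1,
$$|Y-h_2\Psi-h_1B|_2\le K\delta(|\Psi|_2+|B|)+K\sigma .$$
This implies $|\Psi|_2\le K(N+\sigma)/k$, and then
$$|Y-h_2\Psi-h_1B|_2+|Y'-h_0B|_2\le K(\delta N+\sigma).$$
Differentiating (1), we find
$$\begin{aligned}h_2\langle\nabla_C\mathcal L,C\rangle&=\mathbb E\langle Y,h_2\Psi\rangle\ge u^2-h_1u|B|-KN(\delta N+\sigma),\\\langle\nabla_A\mathcal L,B\rangle&=\mathbb E\langle Y,BSC\rangle+\mathbb E\langle Y',BS\rangle\ge h_0|B|^2-u|B|-KN(\delta N+\sigma).\end{aligned}$$
Let $\Lambda=\frac12(h_2|C|^2+h_1|B|^2)$. Since $h_0>h_1$,
$$\langle\nabla\Lambda,\nabla\mathcal L\rangle\ge(u-h_1|B|)^2+h_1(h_0-h_1)|B|^2-KN(\delta N+\sigma)\ge N^2/K-K\sigma^2 .$$

We now compare $\Lambda$ with $N$. Since $\eta C=AC-BC$ and $AC=\mathbb E\Psi$, we have $\eta|C|\le|\Psi|_2+K|B|/\sqrt k$. Hence $\Lambda+D^2\le K(N^2+\sigma^2)$. The perturbation contributes $|\langle\nabla\Lambda,\Xi\rangle|\le K\delta D^2$. Combining these bounds,
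$$\dot\Lambda\le-\Lambda/K+K\epsilon_k .$$
We have $\Lambda(t_1)\le Kd$ and $\log(d/\epsilon_k)=O(k)$. So $\Lambda\le K\epsilon_k$ from time $t_1+O(k)$ onward. Lemma D.3 gives $\mathrm{Err}\le K(\Lambda+\epsilon_k)$. ∎

**Lemma C.6 (The minimizer).** *There is a constant $\tau\in(0,\frac14)$ such that $\mathcal L$ is $1/K$-strongly convex on $\mathcal O=\{|B|^2+k|C|^2\le\tau\}$. Over all pairs $(A,C)$, the loss has a unique minimizer, and it lies in the interior of $\mathcal O$.*

*Proof.* By (1), the second derivative of $\mathcal L$ in the direction $(A',C')$ is
$$\sum_i\big|(A'SC+ASC')P_i+A'SR_i\big|_2^2+2\sum_i\mathbb E\langle\mathcal R_i,A'SC'P_i\rangle .$$
By Lemma D.3, Jensen's inequality and Cauchy–Schwarz, this is at least
$$\tfrac k2|A'C+AC'|^2+\tfrac12|A'|^2-K\sqrt{k\mathcal L}\,|A'||C'| .$$
Suppose $\tau\le\eta^2/4$. On $\mathcal O$ we then have
$$k|A'C+AC'|^2\ge\tfrac{\eta^2}8k|C'|^2-\tau|A'|^2,\qquad\mathcal L\le K(\tau+\epsilon_k).$$
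Strong convexity follows for small $\tau$ and $\delta$.

The teacher has loss at most $\epsilon_k/2$. By Lemma D.3, any point with $\mathcal L\le\epsilon_k/2$ satisfies $k|AC|^2+|B|^2\le8\epsilon_k$. At such a point the singular values of $A$ are at least $\eta/2$, so $k|C|^2\le K\epsilon_k$. This sublevel set is therefore nonempty, compact and interior to $\mathcal O$. ∎

**Lemma C.7 (SGD is an approximate flow).** *Given $\delta$, take $K_1$ and then $K_0$ sufficiently large. Interpolate the SGD iterates linearly, with $\theta(j\alpha)=\theta_j$. With probability at least $1-e^{-k}$, the path is an approximate flow on $[0,J\alpha]$.*

*Proof.* We use Bernstein's inequality in Hilbert space [13]. If $\xi_1,\dots,\xi_m$ are independent and centered, with $\mathbb E|\xi_l|^p\le\frac12p!\,\Theta^p$ for all integers $p\ge2$, then
$$\Pr\Big(\Big|\sum_l\xi_l\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2m\Theta^2+2\Theta y}\Big).$$
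For $x\le m$, their average thus has norm at most $4\Theta\sqrt{x/m}$, except with probability $2e^{-x}$.

*Sampling error.* Condition on the past, and suppose $\theta_j\in\mathcal B$. Write $D_j=D(\theta_j)$. The gradients for one prompt are
$$\nabla_A\ell=\sum_i\mathcal R_iw^*w^{*\top}(R_i+P_iC^\top)S,\qquad\nabla_C\ell=\sum_iSA^\top\mathcal R_iw^*w^{*\top}P_i.\tag{12}$$
Each of the $2(k+1)$ summands has the form $F_1w^*w^{*\top}F_2$, where $F_1,F_2$ are functions of $S$. By (1) and (4),
$$\|F_1\|_4+\|F_2\|_4\le K,\qquad|F_1|_4\le KD_j .$$
The same bounds hold pointwise on the event $\mathcal G=\{\|S-I\|\le\rho-(1-\eta)\}$. By (13) below, $\Pr(\mathcal G^c)\le2e^{-n/K}$.

Replace a summand by $\xi=\mathbf 1_{\mathcal G}F_1w^*w^{*\top}F_2$. Its mean changes by at most $K\Pr(\mathcal G^c)^{1/2}$ in operator norm, and by at most $KD_j\Pr(\mathcal G^c)^{1/2}$ in Frobenius norm. We bound the fluctuation of the batch average of $\xi$ in each norm.

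- *Frobenius norm.* We have $|\xi|=\mathbf 1_{\mathcal G}|F_1w^*||F_2^\top w^*|$. By Gaussian moment bounds, the inequality applies to $\xi-\mathbb E\xi$ with $\Theta=KD_j\sqrt d$. Take $x=2k$.
- *Operator norm.* For unit vectors $v,v'$, the inequality applies to $v^\top(\xi-\mathbb E\xi)v'$ with $\Theta=K$. Take $x=5d+2k$ and a union bound over pairs from a $\frac14$-net of the sphere with at most $9^d$ points. The operator norm is at most twice the maximum over these pairs.

Except with probability $4e^{-2k}$, the two fluctuations are at most $KD_j\sqrt{dk/m}$ and $K\sqrt{dk/m}$.

Now sum over the summands, and note that $k\sqrt{dk/m}\le1/(k\sqrt{K_1})$. For large $K_1$ and $K_0$, the batch gradient $\hat g_j$ satisfies
$$\|\hat g_j-\nabla\mathcal L(\theta_j)\|\le\frac\delta{4k},\qquad|\hat g_j-\nabla\mathcal L(\theta_j)|\le\frac{\delta D_j}{4k},$$
except with probability $8(k+1)e^{-2k}+2me^{-n/K}$. Once $K_1$ is fixed, $J$ is polynomial in $k$ and $m$ is polynomial in $d$ and $k$. The union bound over the $J$ steps is therefore at most $e^{-k}$ for large $K_0$.

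*Discretization error.* Take expectations in (12). On the convex set $\mathcal B$ we get $\|\nabla\mathcal L\|\le Kk$ and $|\nabla\mathcal L|\le KkD$. Each summand is a matrix polynomial of degree at most three in $A,C$ and their transposes. Hence $\nabla\mathcal L$ is $Kk$-Lipschitz on $\mathcal B$ in both the operator norm and the Frobenius norm.

Let $t\in(j\alpha,(j+1)\alpha]$ with $\theta([0,t])\subset\mathcal B$. Then $\|\theta(t)-\theta_j\|\le Kk\alpha$ and $|\theta(t)-\theta_j|\le Kk\alpha D_j$. In particular, $D_j\le2D(\theta(t))$. For $\Xi=\nabla\mathcal L(\theta(t))-\hat g_j$ we obtain
$$\|\Xi\|\le Kk^2\alpha+\frac\delta{4k},\qquad|\Xi|\le\Big(Kk^2\alpha+\frac\delta{4k}\Big)D_j .$$
For large $K_1$ we have $Kk^2\alpha\le\delta/(4k)$, so Definition C.1 is satisfied. ∎

### C.5 Proof of Corollary 4.1

The empirical covariance of a test prompt has the law of $S_\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$, and $\|\Sigma\|\le2/\eta$. With $T=I-AS_\Sigma\widetilde W$, the generated vectors satisfy
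$$\hat w_{i+1}-w^*=T(\hat w_i-w^*)+AS_\Sigma Cw^* .$$
Take $K_0$ so large that $K_1\epsilon_k\le\delta^2$. Then $\|B\|,\|C\|\le\delta$, and (3) gives $\|T\|_{32(k+1)}\le\|I-\eta\Sigma\|+K\delta\le\rho$. Unrolling the recursion from $\hat w_0=0$,
$$\big(\mathbb E|\hat w_{k+1}-w^*|^2\big)^{1/2}\le\sqrt d\,\rho^{k+1}+K|C|\sum_{j=0}^k\rho^j=O(\sqrt{\epsilon_k}).\qquad∎$$

## D Supplementary Lemmas

### D.1 Concentration lemmas

**Lemma D.1.** *For $K_0$ large in terms of $\delta$, Assumption 2.1 implies (3) and (4). For every deterministic symmetric matrix $N$,*
$$\mathbb E[SNS]=\big(1+\tfrac1n\big)N+\tfrac{\operatorname{tr}N}nI .$$
*If the entries of a matrix $\Psi$ are linear functions of $S$, then $|\Psi|_4\le3|\Psi|_2$.*

*Proof.* The Gaussian singular value bound [12, Theorem II.13] gives, for $x\ge0$ and $\vartheta=(\sqrt d+x)/\sqrt n$,
$$\Pr\big(\|S-I\|>2\vartheta+\vartheta^2\big)\le2e^{-x^2/2}.\tag{13}$$
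Integrating yields $\|S-I\|_p\le K\big(\sqrt{(d+p)/n}+(d+p)/n\big)$. Also, $\rho^{2k}\le1/K_0$ forces $k$ to be large. This proves (3).

For $1\le i\le k+1$,
$$\|R_i\|_{32}\le\|I-\eta S\|_{32i}^i\le(1-\eta+\delta)^i\le\rho^i .$$
Expanding $R_i$ in powers of $S-I$ and applying Minkowski's inequality gives
$$\|R_i-(1-\eta)^iI\|_{32}\le(1-\eta+\delta)^i-(1-\eta)^i\le i\delta\rho^{i-1}.$$
These errors sum to $O(\delta)$, and the geometric tails beyond $k$ are $O(\rho^k)=O(\delta)$. Hence $H_0$ and $\sum_iR_i$ are within $K\delta$ of $h_0I$ and $\eta^{-1}I=(h_0+h_1)I$ in the norm $\|\cdot\|_{16}$. The identities $H_1=\sum_iR_i-H_0$ and $H_2=(k+1)I-2H_1-H_0$ complete the proof of (4).

The Wishart identity follows from $\mathbb E[xx^\top Nxx^\top]=2N+(\operatorname{tr}N)I$. For the last claim, Gaussian hypercontractivity [14, Chapter 5] bounds the $L^4$ norm of a polynomial of degree two by three times its $L^2$ norm. Apply it to each entry of $\Psi$, and then apply Minkowski's inequality to $\sum_{j,l}\Psi_{jl}^2$. ∎

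### D.2 The form of expectation

The next lemma plays the role of the expansions in [1, Appendix D.3].

**Lemma D.2.** *Let $F$ be a polynomial in $S$ with $\|F-f_0I\|_2\le K\delta$, where $|f_0|\le K$. There are scalars $f_1=f_0+O(\delta)$ and $f_2=O(\delta/\sqrt{nd})$ such that, for every deterministic matrix $N$,*
$$\mathbb E[SNF]=f_1N+f_2\big(N^\top+(\operatorname{tr}N)I\big).$$

*Proof.* The tensor $\mathbb E[S_{ij}F_{lp}]$ is orthogonally invariant and symmetric in $i,j$. It therefore equals $f_1I_{ij}I_{lp}+f_2(I_{il}I_{jp}+I_{ip}I_{jl})$, which gives the formula.

Here $f_1=\mathbb E[S_{11}F_{22}]=f_0+O(\delta)$ and $f_2=\mathbb E[S_{12}F_{12}]$. We have $\mathbb ES_{12}^2=1/n$ and
$$(d-1)\,\mathbb EF_{12}^2=\mathbb E\sum_{j\ne1}F_{1j}^2\le\|F-f_0I\|_2^2 .$$
Cauchy–Schwarz gives the bound on $f_2$. ∎

**Lemma D.3.** *If the entries of $\Psi$ are linear in $S$ and $N$ is deterministic, then*
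$$\tfrac k2|\Psi|_2^2+\tfrac12|N|^2\le\sum_i|\Psi P_i+NSR_i|_2^2\le K\big(k|\Psi|_2^2+|N|^2\big).$$
*Consequently, for all $A$ and $C$,*
$$\tfrac18\big(k|AC|^2+|B|^2\big)-\tfrac12\epsilon_k\le\mathcal L\le K\big(k\|A\|^2|C|^2+|B|^2+\epsilon_k\big).$$

*Proof.* The sum equals
$$\mathbb E\langle\Psi H_2,\Psi\rangle+2\,\mathbb E\langle\Psi H_1,NS\rangle+\mathbb E\langle NSH_0,NS\rangle .$$
By Lemma D.1, the three terms are $(k+O(1))|\Psi|_2^2$, $O(|\Psi|_2|N|)$ and $(h_0+O(\delta))|N|^2$. The first claim follows because $h_0\ge1$ and $k\ge1/\delta$.

For the second claim, take $\Psi=ASC$ and $N=B$ in (1). Then use $|AC|\le|\Psi|_2\le K\|A\||C|$ and $|R_{k+1}|_2^2\le\epsilon_k$, together with $\frac12|x|^2-|y|^2\le|x-y|^2\le2|x|^2+2|y|^2$. ∎
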